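\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks,hidelinks]{hyperref}
\newcommand{\E}{{\bf E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rms}[1]{\lvert\!\lvert\!\lvert #1 \rvert\!\rvert\!\rvert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator*{\avg}{avg}
\renewcommand{\epsilon}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Optimal roundoff for secure computations among many parties\\
in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Secure multiparty computations in floating-point arithmetic hide data under random masks. Larger masks leak less information but cause more roundoff. We determine how this trade-off depends on the number of parties, with lower bounds that hold for all distributions of the masks. At a small leakage $\lambda$ per number, sharing data so that any $k$ of $n$ parties can recover it amplifies roundoff by $(k-1)/\sqrt{2k\lambda}$, to within a factor of about 2, however large $n$ may be. The scheme attaining this gives each party its Shapley values in a random game. For linear recovery from shares of polynomial length, the optimal amplification is instead $\sqrt{k\min(k,n-k+1)/\lambda}$, and multiplying shared vectors locally with an honest majority costs $n^{3/2}/\lambda$, both to within logarithmic factors. Random orthogonal matrices attain these rates, and Holevo's bound from quantum information theory yields the lower bounds. An honest majority can also run any bounded arithmetic program without a trusted dealer, with the number of parties costing only $O(\log n)$ bits of precision in each multiplication. In contrast, some rules for who may recover the data cost $\Omega(n)$ bits of precision regardless of the lengths of the shares, even though one-bit shares suffice in modular arithmetic.
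\end{abstract}

\section{Introduction}

A double-precision number carries 53 significant bits, no matter how many machines take part in a computation. Security, on the other hand, benefits from having more machines: an adversary has more of them to compromise, and a few failures need not destroy the data. When the machines hide the data under real-valued masks, those 53 bits must accommodate the masks as well as the data. The present paper determines how many bits the additional machines cost.

The starting point is the work of~\cite{guo}, which balances information leakage against roundoff for two parties. That work remarks that more parties leak more, without quantifying the loss. The schemes of~\cite{soleymani}, \cite{tjell}, \cite{liu}, and~\cite{makkonen} handle many parties by carrying the polynomial interpolation of~\cite{shamir} over to the real or complex numbers. They inherit the ill-conditioning of Vandermonde matrices. For instance, the noise prescribed by Theorem~2 of~\cite{makkonen} grows exponentially with $t$ when $t$ out of $n=2t+1$ parties may collude. Combining~\cite{benaloh-leichter} with~\cite{valiant} avoids large coefficients, but has each party store around $n^{4.3}$ numbers per secret. The lower bounds of~\cite{ball} for such schemes concern the lengths of the shares. Those of~\cite{hu-cadambe} and its predecessors concern the error from having too few parties to multiply exactly. We know of no earlier bounds, valid for all schemes, on how roundoff must grow with the number of parties.

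Table~\ref{summary} summarizes the results. Its first row says that tolerating failures is nearly free. Letting any $k$ of $n$ parties recover the data costs at most about one bit of precision more than the best scheme with just $k$ parties, all of them required. The second row shows that, for linear schemes with $n\ge 2k$, such accuracy demands exponentially long shares, and gives the best accuracy available from short ones. The third row gives the cost of multiplication; its lower bound allows shares of any length and arbitrary nonlinear processing by each party. The last row has no counterpart over finite fields, where long enough shares can enforce any monotone rule about who may recover the data.

\begin{table}
\begin{center}
\begin{tabular}{lllll}
task & restriction & amplification & gap & Theorem \\\hline
$k$-of-$n$ sharing & none & $\sqrt{k/\lambda}$ & constant & \ref{unrestricted} \\
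$k$-of-$n$ sharing & linear, polynomial length & $\sqrt{ks/\lambda}$ & $\sqrt{\log n}$ & \ref{short} \\
inner products, $n=2t+1$ & no communication & $n^{3/2}/\lambda$ & $\log n$ & \ref{products} \\
worst access structure & none & $2^{\Theta(n)}/\sqrt{\lambda}$ & & \ref{hard}
\end{tabular}
\end{center}
\caption{Least possible amplification of roundoff at leakage $\lambda$, where $s=\min(k-1,n-k+1)$ and ``gap'' is the order of the ratio between the upper and lower bounds; the middle two rows refer to vectors whose length is a suitable constant multiple of $n$}
\label{summary}
\end{table}

The parties are honest but curious and communicate over private channels. As in~\cite{guo}, every result is a sum of real numbers contributed by the parties; using floating-point hardware to emulate modular arithmetic, with a modular reduction after the final sum, falls outside this model. Logarithmic gaps remain in two rows of Table~\ref{summary}. The constants are crude except in Theorem~\ref{unrestricted}, and we report no numerical experiments.

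Section~\ref{smpc} sets up the model and describes the schemes. Section~\ref{leakage} states the bounds, with the proofs deferred to Appendices~\ref{proofA}--\ref{proofE}.

In all that follows, $0<\lambda\le 1/16$, and information is measured in nats unless stated otherwise. The letters $C$ and $c$ denote positive absolute constants which may change from one occurrence to the next. The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|\cdot\|_F$ is the Frobenius (Hilbert--Schmidt) norm.

\section{Secure multiparty computations}
\label{smpc}

Subsection~\ref{model} defines leakage and amplification. Subsections~\ref{shapley} and~\ref{orthogonal} give two ways to share data, and Subsection~\ref{mult} uses the second of these to multiply.

\subsection{Leakage and amplification}
\label{model}

An {\it access structure} designates some nonempty sets of the parties $1$, $2$, \dots, $n$ as {\it quorums}, with every superset of a quorum being a quorum. In the $k$-of-$n$ structure, where $2\le k\le n$, the quorums are the sets of at least $k$ parties.

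A {\it scheme} assigns to each data vector $x\in[-1,1]^\ell$ a joint distribution of shares $S_1$, $S_2$, \dots, $S_n$. For every quorum $A$, each party $i\in A$ computes from its own share a {\it contribution} $U_{A,i}\in\R^\ell$, such that
\begin{equation}
\label{correct}
\sum_{i\in A}U_{A,i}=x
\end{equation}
with probability 1. (A quorum that contains a smaller quorum can simply defer to the smaller one.) We call the scheme {\it linear of length $m$} when the shares lie in $\R^m$ and the contributions are linear functions of the shares. Even then, the distribution of the shares may depend on $x$ in any measurable way.

Following~\cite{makkonen}, we say that the {\it leakage} is at most $\lambda$ when the mutual information satisfies
\begin{equation}
\label{leak}
I(X;S_B)\le\lambda\ell
\end{equation}
for every random $X\in[-1,1]^\ell$ and every set $B$ that is not a quorum, where $S_B=(S_i)_{i\in B}$. Rounding the shares after generating them cannot increase the leakage.

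The {\it amplification} is
\begin{equation}
\label{amp}
\rho=\sup_{A,\,x}\Bigl(\frac1\ell\sum_{i\in A}\E\|U_{A,i}\|^2\Bigr)^{1/2}.
\end{equation}
If the entries of the contributions suffer independent relative errors with mean 0 and standard deviation $\epsilon$, then the root-mean-square error per entry of~(\ref{correct}) is exactly $\rho\epsilon$, for the worst quorum and data. Under arbitrary relative errors of magnitude at most $\epsilon$, it is at most $\sqrt{|A|}\,\rho\epsilon$. Thus, $\log_2\rho$ counts the bits lost to cancellation in~(\ref{correct}), however carefully each party computes on its own.

\subsection{Sharing via Shapley values}
\label{shapley}

Our first $k$-of-$n$ scheme shares each entry of the data independently, so we take $\ell=1$. We assign to every set $J$ of at most $k$ parties the worth
\begin{equation}
\label{game}
v(J)=\begin{cases}
0, & |J|=0\\
x+\sigma_{|J|}\,g_J, & 0<|J|<k\\
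x, & |J|=k,
\end{cases}
\end{equation}
where the $g_J$ are independent standard normal variates and
\begin{equation}
\label{widths}
\sigma_j^2=\frac{h\sqrt j}{2\lambda}\binom{k-1}{j},\qquad h=\sum_{j=1}^{k-1}\frac1{\sqrt j}.
\end{equation}
For a set $A$ of $k$ parties and $i\in A$, the contribution $U_{A,i}$ is the average of $v(J\cup\{i\})-v(J)$ over all $k!$ orderings of $A$, where $J$ is the set of parties preceding $i$. This is the value of~\cite{shapley} for player $i$ in the game $v$ restricted to $A$. For each ordering, the sum over $i$ telescopes to $v(A)-v(\emptyset)=x$, so~(\ref{correct}) holds. The share of party $i$ is the list of its $\binom{n-1}{k-1}$ contributions. For example, when $k=2$, party $i$ holds $x/2+\sigma_1(g_{\{i\}}-g_{\{j\}})/2$ for each $j\ne i$.

Placing differences of random labels on the edges of a graph is an idea of Benaloh and Rudich, described in~\cite{beimel}. Spreading a flow over the lattice of subsets, with a separate weight for each level, parallels the learning graphs of~\cite{belovs}.

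\subsection{Sharing via an orthogonal matrix}
\label{orthogonal}

Our second $k$-of-$n$ scheme has short shares. We fix $\delta$ such that $1/\delta$ is an integer no less than 4, and set
\begin{equation}
\label{sizes}
m=64n/\delta^2,\qquad \ell=(1-2\delta)m.
\end{equation}
We split the columns of a public $nm\times nm$ orthogonal matrix as $Q=(K\;\;F\;\;F')$, where $K$ has $\ell$ columns, $F$ has $(k-1+\delta)m$, and $F'$ has $(n-k+\delta)m$. The rows fall into $n$ blocks of $m$ rows each, and $K_i$, $F_i$, and so on denote the blocks belonging to party $i$. We call $Q$ {\it good} when the following three conditions hold:
\begin{itemize}
\item[(a)] For every set $B$ of $k-1$ parties, there is a matrix $V=K+FH$ with $V_i=0$ for all $i\in B$ and $\|H\|\le\|V\|\le 12\sqrt k/\delta$.
\item[(b)] For every set $B$ of $n-k$ parties, there is a matrix $V'=K+F'H'$ with $V'_i=0$ for all $i\in B$ and $\|H'\|\le\|V'\|\le 12\sqrt{n-k+1}/\delta$.
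\item[(c)] For every party $i$, $\|(K_i\;\;F_i)\|\le 4\sqrt{k/n}$.
\end{itemize}
Given a good $Q$, a width $\gamma>0$, and a standard normal vector $g$, the shares are
\begin{equation}
\label{shares}
S_i=K_ix+\gamma F_ig.
\end{equation}
A quorum $A$ of $k$ parties takes the matrix $V'$ from~(b) for the complement of $A$ and contributes $U_{A,i}=(V'_i)^\top S_i$. Since $(V')^\top K$ is the identity and $(V')^\top F=0$, these satisfy~(\ref{correct}). Each party stores $1/(1-2\delta)$ numbers per number of data, hardly more than in the scheme of~\cite{shamir}.

\subsection{Multiplication}
\label{mult}

In this subsection, $n=2t+1$ and $k=t+1$. Sharing a second vector $y$ independently via
\begin{equation}
\label{dualshares}
S'_i=K_iy+\gamma F'_ig'
\end{equation}
allows multiplication without any communication, as the orthogonality of $Q$ yields
\begin{equation}
\label{local}
\sum_{i=1}^nS_i^\top S'_i=x^\top y.
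\end{equation}
Over finite fields, pairing a scheme with its dual in this way is due to~\cite{cdm}, and~\cite{chen} uses random codes for secure computation.

Table~\ref{ledger} turns~(\ref{local}) into a step that can be repeated, following the pattern of~\cite{bgw} and~\cite{damgard-nielsen}. The provider of a scalar input $u$ gives party $i$ the additive share
\begin{equation}
\label{additive}
u/n+\gamma(r_i-\bar r),
\end{equation}
where $r_1$, \dots, $r_n$ are independent standard normal variates and $\bar r$ is their average. The parties form affine combinations of additively shared numbers locally. Given additive shares $x_i$ and $y_i$ of vectors $x=\sum_ix_i$ and $y=\sum_iy_i$, padded with zeros to length $\ell$, they follow Table~\ref{ledger}. Line~5 sums to $x^\top y-\gamma n\bar r$, so line~6 has the form~(\ref{additive}) with $u=x^\top y$. The shares therefore return to size about $\gamma$ after every multiplication, and no trusted source of Beaver triples is necessary.

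\begin{table}
\begin{center}
\begin{tabular}{lll}
line & source & party $i$ \\\hline
1 & additive shares & $x_i$, \ $y_i$ \\
2 & fresh standard normals & $g_i$, \ $g'_i$, \ $r_i$, \ $T_{i1}$, \dots, $T_{in}$ \\
3 & sent to each party $j$ & $K_jx_i+\gamma F_jg_i$, \ $K_jy_i+\gamma F'_jg'_i$, \ $T_{ij}$ \\
4 & sums of messages received & $S_i=K_ix+\gamma F_i\sum_jg_j$, \ $S'_i=K_iy+\gamma F'_i\sum_jg'_j$ \\
5 & sent to all parties & $q_i=S_i^\top S'_i-\gamma r_i+\gamma^2\sqrt n\sum_j(T_{ij}-T_{ji})$ \\
6 & lines 2 and 5 & $z_i=\gamma r_i+\sum_jq_j/n$
\end{tabular}
\end{center}
\caption{Ledger for party $i$ in the computation of additive shares of $x^\top y$}
\label{ledger}
\end{table}

\section{Information leakage versus roundoff}
\label{leakage}

This section states the main results, followed by two elementary facts that the proofs have in common.

The first theorem, proven in Appendix~\ref{proofA}, locates the optimal amplification for $k$-of-$n$ sharing to within a factor of $2/(1-4\lambda)$. Neither bound depends on $n$.
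\begin{theorem}
\label{unrestricted}
Suppose that $2\le k\le n$. Then, every $k$-of-$n$ scheme with leakage at most $\lambda$ satisfies
\begin{equation}
\label{lowerA}
\rho\ge(1-4\lambda)\,\frac{k-1}{\sqrt{2k\lambda}},
\end{equation}
while the scheme of Subsection~\ref{shapley} has leakage at most $\lambda$ and
\begin{equation}
\label{upperA}
\rho\le2\,\frac{k-1}{\sqrt{2k\lambda}}.
\end{equation}
\end{theorem}

The next theorem, proven in Appendix~\ref{proofB}, gives the price of keeping the shares short.
\begin{theorem}
\label{short}
Suppose that $2\le k\le n$ and $s=\min(k-1,n-k+1)$. Then, every linear $k$-of-$n$ scheme of length $m$ with leakage at most $\lambda$ satisfies
\begin{equation}
\label{lowerB}
\rho\ge\frac15\sqrt{\frac{ks}{\lambda\log_2(nm\ell+1)}}.
\end{equation}
Conversely, with the sizes in~(\ref{sizes}), a uniformly random orthogonal matrix $Q$ is good with probability at least $1-4\cdot3^{-n}$. For any good $Q$ and
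\begin{equation}
\label{gamma}
\gamma^2=\frac{72k}{\delta^2\lambda},
\end{equation}
the scheme of Subsection~\ref{orthogonal} has leakage at most $\lambda$ and
\begin{equation}
\label{upperB}
\rho\le\frac C{\delta^2}\sqrt{\frac{ks}\lambda}.
\end{equation}
\end{theorem}
In particular, a linear scheme can come within a constant factor of~(\ref{upperA}) only if $nm\ell+1$ is exponentially large in $s$.

The third theorem, proven in Appendix~\ref{proofC}, shows that the multiplication~(\ref{local}) is nearly optimal. Here, unlike in Theorem~\ref{unrestricted}, long shares are of little help.
\begin{theorem}
\label{products}
Suppose that $n=2t+1\ge3$ and that $x,y\in[-1,1]^\ell$ are shared independently, as $S_1$, \dots, $S_n$ and $S'_1$, \dots, $S'_n$, with each sharing satisfying~(\ref{leak}) for every set of $t$ parties. Suppose also that each party computes a real number $Z_i$ from $S_i$ and $S'_i$ via an arbitrary measurable function, such that $\sum_iZ_i=x^\top y$ with probability 1. Then, the amplification $\rho=\sup_{x,y}(\sum_i\E Z_i^2/\ell)^{1/2}$ satisfies
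\begin{equation}
\label{lowerC}
\rho\ge\frac{c\,n^{3/2}}{\lambda\log(n\ell)}.
\end{equation}
Conversely, for $k=t+1$, a good $Q$, and $\gamma$ from~(\ref{gamma}), the shares~(\ref{shares}) and~(\ref{dualshares}) with $Z_i=S_i^\top S'_i$ meet these hypotheses, and
\begin{equation}
\label{upperC}
\rho\le\frac{C\,n^{3/2}}{\delta^2\lambda}.
\end{equation}
\end{theorem}
Balancing roundoff against leakage in the manner of~\cite{guo} means setting $\rho\epsilon=\lambda$. For fixed $\delta$, Theorem~\ref{products} puts the best achievable balance at $\lambda\approx n^{3/4}\sqrt\epsilon$, to within a factor of order $\sqrt{\log n}$.

The fourth theorem, proven in Appendix~\ref{proofD}, covers entire computations, including the Newton iterations and Chebyshev series used in~\cite{guo}, suitably scaled. As in that work, the bound on leakage refers to the messages as they would be in exact arithmetic. We make no attempt to optimize the power of $n$ in the bound on roundoff.
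\begin{theorem}
\label{programs}
Suppose that $n=2t+1\ge3$, $k=t+1$, $\delta=1/4$, and $Q$ is good. Consider a program consisting of affine combinations and of inner products with at most $\ell$ terms each, restricted to inputs for which every input and every factor in every inner product lies in $[-1,1]$. Let $N$ be the number of inputs plus the total number of terms in the inner products, and suppose that $\gamma^2\ge N$. Then, in the protocol of Subsection~\ref{mult}, the mutual information between the inputs and everything observed by any $t$ parties is at most
\begin{equation}
\label{total}
CN/\gamma^2.
\end{equation}
Suppose further that every operation and stored constant has relative error at most $\epsilon\le n^{-2}$, that the entries in line~2 of Table~\ref{ledger} have magnitude at most $\beta$, where $\beta\ge1$, and that those in line~1 have magnitude at most $\beta\gamma$. Then, the sum of the computed $z_i$ differs from $x^\top y$ by at most $Cn^8\beta^2\gamma^2\epsilon$.
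\end{theorem}

The last theorem, proven in Appendix~\ref{proofE}, shows that general access structures behave very differently from thresholds.
\begin{theorem}
\label{hard}
For infinitely many $n$, there is an access structure on $n$ parties for which a bit can be shared perfectly over the field with two elements, using one bit per party, and yet every scheme over the real numbers with leakage at most $\lambda$ satisfies
\begin{equation}
\label{lowerE}
\rho\ge 2^{cn}/\sqrt\lambda.
\end{equation}
Conversely, every access structure has a scheme with leakage at most $\lambda$ and $\rho\le\sqrt{n2^n/\lambda}$.
\end{theorem}

The upper bounds use a standard fact from~\cite{cover-thomas}: $I(X;W)$ is at most the supremum over $x$ of the relative entropy of the law of $W$ given $X=x$ with respect to any one fixed law. Hence, if $g$ is a standard normal vector independent of $X$, and $W$ is a function of $HX+g$ and of further independent randomness, then
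\begin{equation}
\label{gaussian}
I(X;W)\le\sup_x\|Hx\|^2/2.
\end{equation}

The lower bounds take place in the Hilbert space of square-integrable random vectors in $\R^\ell$, with inner product $\langle Y,Z\rangle=\E(Y^\top Z)/\ell$ and norm $\rms{\cdot}$. They use~(\ref{leak}) only through the following lemma.
\begin{lemma}
\label{residual}
Suppose that $X$ is distributed uniformly over $\{-1,1\}^\ell$ and that $B$ satisfies~(\ref{leak}). Define $\hat X_B=\E(X\mid S_B)$ and $R_B=X-\hat X_B$. Then, $R_B$ is orthogonal to every square-integrable function of $S_B$, and
\begin{equation}
\label{small}
\rms{\hat X_B}^2\le2\lambda,\qquad \langle X,R_B\rangle\ge1-2\lambda.
\end{equation}
\end{lemma}
\begin{proof}
The orthogonality is a basic property of conditional expectation, and gives $\langle X,R_B\rangle=1-\rms{\hat X_B}^2$. Pinsker's inequality yields $I(X_j;S_B)\ge\E\bigl((\hat X_B)_j^2\bigr)/2$ for each entry $j$. Since the entries of $X$ are independent, $\sum_jI(X_j;S_B)\le I(X;S_B)\le\lambda\ell$.
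\end{proof}

\appendix

\section{Proof of Theorem~\ref{unrestricted}}
\label{proofA}

For the lower bound, we take $X$ as in Lemma~\ref{residual}, assume $\rho<\infty$, and fix a set $A$ of $k$ parties. If $i\in A$ and $B=A\setminus\{i\}$, then every contribution other than $U_{A,i}$ is a function of $S_B$. Combining~(\ref{correct}) and Lemma~\ref{residual} thus yields
\begin{equation}
\label{pivotal}
\langle U_{A,i},R_B\rangle=\langle X,R_B\rangle\ge1-2\lambda.
\end{equation}
Summing over $i$, and then using~(\ref{correct}), (\ref{small}), and the Cauchy--Schwarz inequality,
\[
k(1-2\lambda)\le1-\sum_{i\in A}\langle U_{A,i},\hat X_{A\setminus\{i\}}\rangle\le1+\rho\sqrt{2k\lambda}.
\]
Since $k\le2(k-1)$, this gives~(\ref{lowerA}).

For the leakage of the scheme of Subsection~\ref{shapley}, we fix a set $B$ of $k-1$ parties. Its shares are functions of the differences $v(J\cup\{i\})-v(J)$ with $i\in B$. If $J\subseteq B$, then both sets in such a difference are subsets of $B$. Otherwise neither is, both are nonempty, and $x$ cancels from the difference. So $S_B$ is a function of the worths of the nonempty subsets of $B$ and of independent randomness. By~(\ref{gaussian}) and~(\ref{widths}), the information per entry is at most
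\[
\frac12\sum_{j=1}^{k-1}\binom{k-1}{j}\frac1{\sigma_j^2}=\frac\lambda h\sum_{j=1}^{k-1}\frac1{\sqrt j}=\lambda.
\]

For the amplification, we note that $\E U_{A,i}=x/k$, since party $i$ comes first in a fraction $1/k$ of the orderings. For $J\subset A$ with $0<|J|=j<k$, the coefficient of $v(J)$ in $U_{A,i}$ is $1/\bigl(j\binom kj\bigr)$ if $i\in J$, and is $-1/\bigl((k-j)\binom kj\bigr)$ if $i\notin J$. Therefore,
\begin{equation}
\label{variance}
\sum_{i\in A}\E U_{A,i}^2=\frac{x^2}k+\sum_{j=1}^{k-1}\frac{\sigma_j^2}{\binom kj}\Bigl(\frac1j+\frac1{k-j}\Bigr)
=\frac{x^2}k+\sum_{j=1}^{k-1}\frac{\sigma_j^2}{j\binom{k-1}j}\le\frac{2\lambda+kh^2}{2k\lambda}.
\end{equation}
Comparison with an integral gives $h\le2\sqrt{k-1}-1$, so $h\sqrt k\le2k-1-\sqrt k$. As $\sqrt{2\lambda}<\sqrt2-1\le\sqrt k-1$, we obtain $\sqrt{2\lambda+kh^2}\le\sqrt{2\lambda}+h\sqrt k\le2(k-1)$. Together with~(\ref{variance}), this gives~(\ref{upperA}).

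\section{Proof of Theorem~\ref{short}}
\label{proofB}

For the lower bound, we again take $X$ as in Lemma~\ref{residual} and assume $\rho<\infty$. Let $P_i$ be the orthogonal projection onto the square-integrable random vectors that are linear functions of $S_i$. Its rank is at most $m\ell$, and $P_iR_B=0$ for $i\in B$. For $|B|=k-1$, $i\notin B$, and $A=B\cup\{i\}$, (\ref{pivotal}) yields
\[
1-2\lambda\le\rms{U_{A,i}}\cdot\rms{P_iR_B}.
\]
We average over all such pairs $(B,i)$. The average of $\rms{U_{A,i}}^2$ is at most $\rho^2/k$. The following lemma, with $t=k-1$, $z=X$, $y_B=\hat X_B$, and $\tau^2=2\lambda$, bounds the average of $\rms{P_iR_B}^2$. The Cauchy--Schwarz inequality then gives
\[
(1-2\lambda)^2\le\frac{\rho^2}k\cdot\frac{16\lambda\log_2(nm\ell+1)}s,
\]
which implies~(\ref{lowerB}).

\begin{lemma}
\label{holevo}
Suppose that $1\le t<n$ and $s=\min(t,n-t)$, and that $P_1$, \dots, $P_n$ are orthogonal projections in a real Hilbert space whose ranks sum to at most $d$. Suppose that $z$ is a vector and that, for every set $B$ of $t$ parties, $y_B$ is a vector with $\|y_B\|\le\tau$ and $P_i(z-y_B)=0$ for all $i\in B$. Then,
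\begin{equation}
\label{holevobound}
\avg_{|B|=t,\;i\notin B}\|P_i(z-y_B)\|^2\le\frac{8\tau^2\log_2(d+1)}s.
\end{equation}
\end{lemma}

\begin{proof}
We use the following form of Holevo's bound~\cite{holevo}, which underlies the bound of~\cite{nayak} on quantum random access codes. Suppose that a uniformly random $b\in\{0,1\}^s$ is encoded as a quantum state of dimension $D$, and that, for each $j$, $o_j$ is the outcome of some measurement on a fresh copy of the state. Then, in bits,
\begin{equation}
\label{qrac}
\sum_{j=1}^sI(b_j;o_j)\le\log_2D.
\end{equation}
(Each term is at most the quantum mutual information between $b_j$ and the state. Since the $b_j$ are independent, these sum to at most the quantum mutual information between $b$ and the state, which is at most $\log_2D$; see Chapters~11 and~12 of~\cite{nielsen-chuang}.)

Projecting all the vectors onto the sum of the ranges of the $P_i$ and rescaling, we may assume that the space has dimension at most $d$ and that $\tau=1$. Every party lies in some $B$, so $\|P_iz\|\le1$. We add one dimension, let $\psi_B$ be the unit vector along $(1,y_B)$, and let $\Pi_i$ be the orthogonal projection onto the subspace of all vectors $(\langle f,z\rangle,-f)$ with $f$ in the range of $P_i$. Such a vector has squared norm at most $2\|f\|^2$, and its inner product with $(1,y_B)$ is $\langle f,P_i(z-y_B)\rangle$. Since $(1,y_B)$ has squared norm at most 2, it follows that
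\begin{equation}
\label{detect}
\Pi_i\psi_B=0\ \text{ for } i\in B,\qquad \|\Pi_i\psi_B\|^2\ge\|P_i(z-y_B)\|^2/4\ \text{ for } i\notin B.
\end{equation}

We now select $s$ disjoint pairs of parties $(i_j,i'_j)$ and $t-s$ further parties, which is possible since $t+s\le n$. For $b\in\{0,1\}^s$, let $B(b)$ consist of the further parties and, for each $j$, of $i_j$ if $b_j=0$ and of $i'_j$ if $b_j=1$. We encode $b$ as $\psi_{B(b)}$ and let the $j$th measurement be $\Pi_{i_j}$, so that $o_j=1$ with probability $\|\Pi_{i_j}\psi_{B(b)}\|^2$. Let $p_j$ be the probability that $o_j=1$ given $b_j=1$. By~(\ref{detect}), the outcome $o_j=1$ has probability $p_j/2$ and determines $b_j$. Hence $I(b_j;o_j)\ge p_j/2$ bits, and~(\ref{qrac}) yields $\sum_jp_j\le2\log_2(d+1)$.

If the selection of the parties is uniformly random, then, given $b_j=1$, the pair $(B(b),i_j)$ is uniform over the pairs in~(\ref{holevobound}). The average of $\|\Pi_i\psi_B\|^2$ over those pairs is thus at most $2\log_2(d+1)/s$. Combining this with~(\ref{detect}) yields~(\ref{holevobound}).
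\end{proof}

For the upper bound, suppose that $Q$ is good. If $|B|=k-1$ and $i\in B$, then~(a) gives $K_i=-F_iH$, so $S_i=\gamma F_i(g-Hx/\gamma)$. Combining~(\ref{gaussian}), (a), and~(\ref{gamma}) yields $I(X;S_B)\le\|H\|^2\ell/(2\gamma^2)\le\lambda\ell$. For a quorum $A$ of $k$ parties, (c) gives
\[
\sum_{i\in A}\E\|U_{A,i}\|^2=\sum_{i\in A}\Bigl(\|(V'_i)^\top K_ix\|^2+\gamma^2\|(V'_i)^\top F_i\|_F^2\Bigr)\le\frac{16k}n\,\|V'\|^2\,(k+\gamma^2)\,\ell.
\]
Since $k\le\gamma^2$ and $k(n-k+1)/n\le2s$, combining this with~(b) and~(\ref{gamma}) yields~(\ref{upperB}). The following lemma completes the proof of Theorem~\ref{short}. Its union bound over rectangular random matrices is a standard device, used for erasures by~\cite{fickus-mixon}, for example.

\begin{lemma}
With the sizes in~(\ref{sizes}), a uniformly random orthogonal matrix $Q$ is good with probability at least $1-4\cdot3^{-n}$.
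\end{lemma}

\begin{proof}
By Theorem~II.13 of~\cite{davidson-szarek}, for a $q\times p$ matrix of independent standard normal variates with $q\ge p$, the greatest singular value exceeds $\sqrt q+\sqrt p+u$ with probability at most $e^{-u^2/2}$, and the least falls below $\sqrt q-\sqrt p-u$ with probability at most $e^{-u^2/2}$. We take $u=\delta\sqrt m/4$, so that $e^{-u^2/2}=e^{-2n}$.

Suppose that $P$ is the orthogonal projection onto a uniformly random $q$-dimensional subspace of $\R^D$ and $J$ is a fixed $D\times p$ matrix with orthonormal columns. The extreme singular values of $PJ$ are distributed as the extremes of $\|G_1w\|/\|Gw\|$ over $w\ne0$, where $G$ is a $D\times p$ standard normal matrix and $G_1$ consists of its first $q$ rows. So each of the bounds
\begin{equation}
\label{corner}
\sigma_{\min}(PJ)\ge\frac{\sqrt q-\sqrt p-u}{\sqrt D+\sqrt p+u},\qquad
\sigma_{\max}(PJ)\le\frac{\sqrt q+\sqrt p+u}{\sqrt D-\sqrt p-u}
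\end{equation}
fails with probability at most $2e^{-2n}$, provided that its denominator is positive.

For~(a), the matrix $(K\;\;F)$ has $D=(k-\delta)m$ columns, and its law is invariant under orthogonal transformations on the right. The null space of its rows belonging to $B$ is therefore a uniformly random subspace of dimension $q=(1-\delta)m$. Let $P$ project onto this null space, and let $J$ consist of the first $p=\ell$ columns of the identity. Since $\sqrt q-\sqrt p\ge\delta\sqrt m/2=2u$, the first bound in~(\ref{corner}) gives $\sigma_{\min}(PJ)\ge\delta/(12\sqrt k)$. The matrix $PJ(J^\top PJ)^{-1}$ has norm $1/\sigma_{\min}(PJ)$, its columns lie in the null space, and its first $\ell$ rows form the identity. Taking $H$ to be its remaining rows proves~(a) for $B$. The argument for~(b) is the same, with $F'$ and $n-k+1$ in place of $F$ and $k$.

Condition~(c) is automatic for $n\le16k$. For $n>16k$, we let $P$ project onto the range of $(K\;\;F)$ and let $J$ select the coordinates of party $i$, so that $D=nm$, $q\le km$, and $p=m$. The second bound in~(\ref{corner}) is then at most $(\sqrt k+17/16)/(\sqrt n-17/16)\le4\sqrt{k/n}$.

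We have invoked~(\ref{corner}) at most $\binom n{k-1}+\binom nk+n\le2\cdot2^n$ times, and $2/e^2<1/3$.
\end{proof}

\section{Proof of Theorem~\ref{products}}
\label{proofC}

The upper bound is a short calculation. Since $n-k+1=k$, conditions~(a) and~(b) are symmetric, so Appendix~\ref{proofB} bounds the leakage of both sharings. Each block of $Q$ has norm at most 1 and rank at most $m$, so
\[
\E(S_i^\top S'_i)^2\le\|K_ix\|^2\|K_iy\|^2+\gamma^2\bigl(\|K_ix\|^2+\|K_iy\|^2\bigr)+\gamma^4m.
\]
Summing over $i$ yields $\rho^2\le\ell+2\gamma^2+\gamma^4nm/\ell$. As $m/2\le\ell\le\gamma^2$, this is at most $3n\gamma^4$, which gives~(\ref{upperC}).

For the lower bound, the idea is that small contributions can depend strongly on only a few functions of the shares. This lets us apply Lemma~\ref{holevo} even though the shares may be arbitrarily long. We may assume
\begin{equation}
\label{apriori}
\rho\le n^{3/2}/\lambda,
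\end{equation}
since otherwise~(\ref{lowerC}) holds already.

We take $X$ and $Y$ to be independent and uniform over $\{-1,1\}^\ell$, and define $\hat Y_{B'}=\E(Y\mid S'_{B'})$ and $R'_{B'}=Y-\hat Y_{B'}$ as in Lemma~\ref{residual}. Since $S_i$ and $S'_i$ are independent, $Z_i$ is the kernel of a Hilbert--Schmidt operator from the square-integrable real functions of $S'_i$ to those of $S_i$. Denoting this operator by $Z_i$, too, we have
\begin{equation}
\label{hs}
\sum_{i=1}^n\|Z_i\|_F^2=\sum_{i=1}^n\E Z_i^2\le\rho^2\ell.
\end{equation}

Consider a partition of the parties into two sets $B$ and $B'$ of $t$ parties each and a single party $i$. For $j\in B$, conditioning on $Y$ and its shares shows that $\E\bigl(Z_jR_B(R'_{B'})^\top\bigr)=0$. The same holds for $j\in B'$, by symmetry. Since the $Z_j$ sum to $X^\top Y$, the $\ell\times\ell$ matrix $M=\E\bigl(Z_iR_B(R'_{B'})^\top\bigr)$ satisfies
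\[
M=\E(R_BX^\top)\;\E\bigl(Y(R'_{B'})^\top\bigr)=(\mathrm{Id}-\Gamma)(\mathrm{Id}-\Gamma'),
\]
where $\Gamma=\E(\hat X_B\hat X_B^\top)$ and $\Gamma'=\E(\hat Y_{B'}\hat Y_{B'}^\top)$. These two symmetric matrices have eigenvalues in $[0,1]$, and traces at most $2\lambda\ell$ by~(\ref{small}). Hence,
\begin{equation}
\label{nearid}
\|M\|\le1,\qquad\tr M\ge(1-4\lambda)\ell\ge3\ell/4.
\end{equation}
We can also write $M=\Phi^*Z_i\Phi'$, where $\Phi$ maps $w\in\R^\ell$ to $\E(w^\top R_B\mid S_i)$ and $\Phi'$ maps $w$ to $\E(w^\top R'_{B'}\mid S'_i)$. Since $\E(R_B\mid S_i)=\hat X_{\{i\}}-\E(\hat X_B\mid S_i)$, and likewise for $R'_{B'}$, (\ref{small}) yields
\begin{equation}
\label{crude}
\|\Phi\|_F^2\le8\lambda\ell,\qquad\|\Phi'\|_F^2\le8\lambda\ell.
\end{equation}

We set
\[
L=\log_2(1024n^3\ell^2+1),\qquad a=\frac1{32\lambda},\qquad b=\frac t{64\lambda L},
\]
and split the singular value decomposition of each $Z_i$ as $Z_i=Z_i^{(1)}+Z_i^{(2)}+Z_i^{(3)}$. The first part has the singular values at most $a$, the second has those in $(a,b]$, and the third has the rest. Let $P_i$ and $P'_i$ project onto the spans of the left and right singular vectors, respectively, whose singular values exceed $a$. These projections do not depend on the partition.

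By~(\ref{apriori}) and~(\ref{hs}), the ranks of the $P_i$ sum to at most $\rho^2\ell/a^2\le1024n^3\ell$. When the $P_i$ act entrywise on random vectors in $\R^\ell$, their ranks sum to at most $1024n^3\ell^2$. Lemma~\ref{holevo} applies with $z=X$, $y_B=\hat X_B$, $\tau^2=2\lambda$, and $s=t$, and similarly for $Y$. As $\|P_i\Phi\|_F^2=\ell\,\rms{P_iR_B}^2$, averaging over all partitions gives
\begin{equation}
\label{fine}
\avg\|P_i\Phi\|_F^2\le\frac{16\lambda\ell L}t,\qquad\avg\|P'_i\Phi'\|_F^2\le\frac{16\lambda\ell L}t.
\end{equation}

Finally, let $\Pi$ be the orthogonal projection onto the range of $\Phi^*Z_i^{(3)}\Phi'$. Since $\|M\|\le1$,
\begin{align*}
\tr M&=\tr(\Pi M)+\tr\bigl((\mathrm{Id}-\Pi)\,\Phi^*(Z_i^{(1)}+Z_i^{(2)})\Phi'\bigr)\\
&\le\rank Z_i^{(3)}+a\,\|\Phi\|_F\|\Phi'\|_F+b\,\|P_i\Phi\|_F\|P'_i\Phi'\|_F.
\end{align*}
By~(\ref{crude}) and~(\ref{fine}), each of the last two terms is at most $\ell/4$ on average. Combining this with~(\ref{nearid}) and~(\ref{hs}) yields
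\[
\frac\ell4\le\avg\rank Z_i^{(3)}\le\frac{\rho^2\ell}{nb^2}.
\]
Thus $\rho\ge t\sqrt n/(128\lambda L)$, which gives~(\ref{lowerC}).

\section{Proof of Theorem~\ref{programs}}
\label{proofD}

We fix a set $B$ of $t$ parties, with complement $A$ of size $k$, and fix two admissible settings of the inputs. Let $\omega$ be the vector of all standard normal variates in a run on the first setting. We construct a run on the second setting, with variates $\omega-\Delta\omega$, in which $B$ observes exactly the same values. In general, $\Delta$ denotes a quantity in the first run minus the same quantity in the second. For every number $u$ in the program, the additive shares $u_i$ will satisfy
\begin{equation}
\label{invariant}
\Delta u_i=\Delta u/k\ \text{ for } i\in A,\qquad\Delta u_i=0\ \text{ for } i\in B.
\end{equation}
Variates not mentioned below are the same in both runs.

For an input $u$, we set $\Delta r_i=\Delta u/(k\gamma)$ in~(\ref{additive}) for $i\in A$. This ensures~(\ref{invariant}) and adds at most $4/\gamma^2$ to $\|\Delta\omega\|^2$. Affine combinations preserve~(\ref{invariant}).

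For an inner product $z=x^\top y$ with $p$ terms, we take $V=K+FH$ and $V'=K+F'H'$ from~(a) and~(b) for the set $B$. For $i\in A$, we set
\begin{equation}
\label{shifts}
\Delta g_i=\frac{H\Delta x}{k\gamma},\qquad\Delta g'_i=\frac{H'\Delta y}{k\gamma},\qquad\Delta r_i=\frac{\Delta z}{k\gamma}.
\end{equation}
The first two messages in line~3 from $i\in A$ to $j$ then change by $V_j\Delta x/k$ and $V'_j\Delta y/k$, which vanish for $j\in B$. Also, $\Delta S_j=V_j\Delta x$ and $\Delta S'_j=V'_j\Delta y$ for every $j$. We have $\|\Delta x\|^2\le4p$, $\|\Delta y\|^2\le4p$, $|\Delta z|\le2p$, and $p\le\ell\le Ck$, so~(\ref{shifts}) adds at most $Cp/\gamma^2$ to $\|\Delta\omega\|^2$.

To keep line~5 the same, we define $d_i=\Delta(S_i^\top S'_i)-\Delta z/k$ for $i\in A$. These numbers sum to 0, by~(\ref{local}). Setting
\begin{equation}
\label{Tshift}
\Delta T_{ij}=-\frac{d_i}{k\gamma^2\sqrt n}\quad\text{for } i,j\in A
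\end{equation}
therefore makes $\Delta q_i=0$ for every party $i$. Line~6 then satisfies~(\ref{invariant}).

It remains to bound~(\ref{Tshift}). With $S_i$ and $S'_i$ taken from the first run,
\[
\Delta(S_i^\top S'_i)=(V_i\Delta x)^\top S'_i+S_i^\top(V'_i\Delta y)-(V_i\Delta x)^\top(V'_i\Delta y).
\]
The matrices of second moments of $S_i$ and $S'_i$ have norm at most $p+n\gamma^2$, while $\|V\Delta x\|^2$ and $\|V'\Delta y\|^2$ are at most $Cnp$. Subtracting the average cannot increase a sum of squares, and $p\le N\le\gamma^2$, so
\[
\E\sum_{i\in A}d_i^2\le Cnp(p+n\gamma^2)+Cn^2p^2\le Cn^2p\gamma^2.
\]
Thus, (\ref{Tshift}) adds $\E\sum_id_i^2/(kn\gamma^4)\le Cp/\gamma^2$ to $\E\|\Delta\omega\|^2$. Summing over the program yields $\E\|\Delta\omega\|^2\le CN/\gamma^2$.

All the shifts are constants except for~(\ref{Tshift}), which depends only on the variates $g_j$ and $g'_j$. By the chain rule, the relative entropy of the law of $\omega-\Delta\omega$ with respect to the standard normal law is therefore $\E\|\Delta\omega\|^2/2$. By the data-processing inequality, this bounds the relative entropy between the laws of the observations of $B$ under the two settings of the inputs. Fixing the second setting and using the fact preceding~(\ref{gaussian}) yields~(\ref{total}).

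For the roundoff, we expand $\sum_iz_i$ into monomials following the order of the computations, without cancelling any terms. The monomials sum to $x^\top y$. Each row of $Q$ is a unit vector with $nm=1024n^2$ entries, so the absolute values of the monomials in any entry of line~4 sum to at most $Cn^2\beta\gamma$. Those in $\sum_iz_i$ therefore sum to at most $Cn^6\beta^2\gamma^2$. As in Chapter~3 of~\cite{higham}, roundoff multiplies each monomial by at most $Cn^2$ factors $1+\eta$ with $|\eta|\le\epsilon$, and so alters it by a relative amount at most $Cn^2\epsilon$. The stated bound follows.

\section{Proof of Theorem~\ref{hard}}
\label{proofE}

For the upper bound, we share the data independently within each quorum $A$ via~(\ref{additive}), with $|A|$ in place of $n$ and $\gamma^2=2^n/(2\lambda)$. A set that is not a quorum misses some $j\in A$, and its shares from $A$ depend on the data $u$ only through $r_j-u/\gamma$. By~(\ref{gaussian}), the leakage is at most $2^n/(2\gamma^2)=\lambda$, and $\rho^2\le1+n\gamma^2\le n2^n/\lambda$.

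For the lower bound, we use inconsistent systems of parity equations. Such systems require real span programs of large {\it size}, as shown by~\cite{goos}; here the size is unlimited, and the bound concerns magnitudes. The argument combines the low-degree approximate solutions of~\cite{grigoriev} with the pattern matrices of~\cite{sherstov}.

There are a constant $\alpha>0$ and 3-regular graphs with arbitrarily large numbers $\nu$ of vertices such that every set $T$ of at most $\nu/2$ vertices has a boundary $\partial T$ of at least $\alpha|T|$ edges; see~\cite{hoory}. Such a graph is connected, and $\nu$ is even. We attach to each edge $e$ two binary unknowns, $r_{e,0}$ and $r_{e,1}$. For each vertex $v$, each choice of bits $p_e$ for the three edges at $v$, and each bit $b$, we introduce a party that holds the equation
\begin{equation}
\label{parity}
\sum_{e\ni v}r_{e,p_e}=b\pmod 2.
\end{equation}
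There are $n=16\nu$ parties. The quorums are the sets whose equations are inconsistent.

Modulo 2, we can share a bit $x$ by drawing $r$ uniformly and giving each party the left-hand side of~(\ref{parity}) plus $bx$. Some subset of the equations of any quorum sums to $0=1$, and the corresponding shares sum to $x$. For a set with a solution $r^*$, the shares are functions of $r+xr^*$, and so reveal nothing.

Now consider any scheme over the real numbers with leakage at most $\lambda$ and $\rho<\infty$, with $X$ as in Lemma~\ref{residual}. We fix a vertex $v_0$. Given bits $p_e$ and $w_e$ for all edges, let $A(p,w)$ contain, for each vertex $v$, the party~(\ref{parity}) with $b=\sum_{e\ni v}w_e$, except that $b$ is flipped at $v_0$. These equations sum to $0=1$, so $A(p,w)$ is a quorum; we denote its contributions by $U_v(p,w)$. Given values $r$ for all the unknowns, let $B(r)$ be the set of parties whose equations hold. This set is not a quorum.

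We set $\phi_v=1$ if the party of $A(p,w)$ at $v$ lies in $B(r)$, and $\phi_v=-1$ otherwise. For any set $T$ of vertices,
\begin{equation}
\label{character}
\phi_T=\prod_{v\in T}\phi_v=\pm\prod_{e\in\partial T}(-1)^{w_e}\prod_{e\in\partial T}(-1)^{r_{e,p_e}},
\end{equation}
with the minus sign when $v_0\in T$. We define
\[
\psi=\sum_{|T|\le\nu/2}\phi_T,\qquad\psi_v=\sum_{|T|=\nu/2,\;v\notin T}\phi_T.
\]
By~(\ref{character}), the average of $\psi$ over $w$ is 1, for all $p$ and $r$. If $\phi_v=-1$, then the terms for $T$ and $T\cup\{v\}$ cancel, leaving $\psi=\psi_v$. If $\phi_v=1$, then $\langle U_v,R_{B(r)}\rangle=0$. Averaging over $p$, $w$, and $r$, and using~(\ref{correct}) and~(\ref{small}), we obtain
\begin{equation}
\label{test}
1-2\lambda\le\avg\psi\,\langle X,R_{B(r)}\rangle=\sum_v\avg\psi_v\,\langle U_v,R_{B(r)}\rangle=-\sum_v\avg\psi_v\,\langle U_v,\hat X_{B(r)}\rangle.
\end{equation}
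The last equality holds because the average of $\psi_v$ over $r$ is 0.

For fixed $v$ and $p$, let $a_T(p)$ be the Walsh--Fourier coefficient of $w\mapsto U_v(p,w)$ at the set $\partial T$. Let $b_T(p)$ be the coefficient of $r\mapsto\hat X_{B(r)}$ at the set $\{(e,p_e):e\in\partial T\}$. By~(\ref{character}), the term for $v$ in the right-hand side of~(\ref{test}) is the average over $p$ of $\sum_T\pm\langle a_T(p),b_T(p)\rangle$, where $T$ ranges over the sets in the definition of $\psi_v$. These sets all omit $v$ and the graph is connected, so their boundaries are distinct. Moreover, each restriction of $p$ to $\partial T$ has probability $2^{-|\partial T|}\le2^{-\alpha\nu/2}$. Parseval's identity and~(\ref{small}) therefore yield
\[
\avg_p\sum_T\rms{a_T(p)}^2\le\avg_{p,w}\rms{U_v}^2,\qquad\avg_p\sum_T\rms{b_T(p)}^2\le2^{-\alpha\nu/2}\cdot2\lambda.
\]
Combining these bounds with~(\ref{amp}), (\ref{test}), and the Cauchy--Schwarz inequality gives
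\[
1-2\lambda\le\rho\,\sqrt{2\nu\lambda}\;2^{-\alpha\nu/4}.
\]
Since $n=16\nu$, this proves~(\ref{lowerE}) for all sufficiently large graphs in the family.

\end{document}
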